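# The price of integer exponents in fractional polynomial models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fractional polynomial models (FPM) have the same pseudo-dimension as sparse polynomial models (SPM). We determine how much better they can approximate. On an interval $[a,b]$ with $a>0$, consider all $n$-term fractional polynomials whose exponents are bounded below by a fixed constant. The number of terms with nonnegative integer exponents needed in the worst case to reproduce them to relative accuracy $\varepsilon\le 1/2$, in $L^p$ with $1\le p\le\infty$, is
$$\frac{2}{\pi\sqrt3}\sqrt n\,\log\frac1\varepsilon+O\Big(n+\log(2n)\log\frac1\varepsilon\Big).$$
We also find how the main term depends on the largest admissible exponent. The lower bound is attained by an explicit average of powers. For a fixed bounded range of exponents, unrestricted coefficients and fixed uniform accuracy, the number is asymptotic to $\kappa n$, where $\kappa^2=(b/a-1)/\log(b/a)$. For bounded outputs and hypotheses, it follows that structural risk minimization over SPM meets the Schwarz-type oracle bound of FPM up to a constant factor and an additive $O(\log^3 l/l)$, where $l$ is the sample size.

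*Keywords:* Learning theory; Fractional polynomial; Sparse polynomial; Lower bound; Approximation theory

## 1. Introduction

When a regression model is enlarged, its approximation error decreases and its estimation error usually increases. An enlargement that leaves the capacity unchanged is therefore attractive, and its value depends on how much approximation power it adds.

Fractional polynomials $\sum_{j=1}^n c_jx^{t_j}$, with real exponents $t_j$, enlarge sparse polynomials in this way. Royston and Altman (1994) used them with a short list of exponents. Lei, Ding, and Ding (2014) let the exponents vary continuously and showed that the pseudo-dimension equals that of SPM, which had been studied by Karpinski and Werther (1993). They also analyzed a structural risk of Schwarz type and reported experiments favoring FPM. Their argument that FPM approximate better rests on the inclusion of one model in the other, which does not measure the gain.

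Classical results cover special cases. If both the exponents and the coefficients are bounded, Bernstein's theorem on analytic functions gives accuracy $\varepsilon$ with degree $O(\log(1/\varepsilon))$ (DeVore & Lorentz, 1993). For a single power, the best integer exponents are the neighboring ones (Smith, 1978). Zolotarev's problem describes how well one fixed set of exponents serves a whole interval of exponents (see Beckermann & Townsend, 2017).

The closest results that allow arbitrary cancellation between terms concern imaginary exponents. Chen, Kane, Price, and Song (2016) move $n$ frequencies to a grid of mesh $n^{-O(n^2)}$ and replace clusters by polynomials. Cai, Chen, Shao, and Wang (2026) improve the mesh to order $n^{-2}$ at constant accuracy. In our problem the mesh is one, and accuracy must be bought with additional terms. We know of no earlier determination of even the order of their number.

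In this paper we find this number. With no upper limit on the exponents, its order in the uniform norm is $n+\sqrt n\log(1/\varepsilon)$, rather than the $n\log(1/\varepsilon)$ suggested by treating the terms separately. We obtain the exact constant of the second term, and the exact constant of the first term when the exponents lie in a fixed bounded range. The square root is akin to the one found by Newman (1964) in rational approximation, and we follow that subject in using Blaschke products and logarithmic potentials (see Stahl, 1993). The extremal problem is different here, because each exponent can be cancelled both by the integers next to it and by the integers serving other exponents.

Section 2 states the problem and the main results. Section 3 collects the analytic tools. Sections 4 and 5 prove the upper and lower bounds, and Section 6 treats a fixed range of exponents. Section 7 gives the consequences for the structural risk, and Section 8 concludes.

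## 2. Statement of the problem

Fix $0<a<b$ and $T_1\in\mathbb R$. For $T_1<T_2\le\infty$, define on $[a,b]$ the classes
$$\mathcal F_n(T_2)=\Big\{\sum_{j=1}^n c_jx^{t_j}: c_j,t_j\in\mathbb R,\ T_1\le t_j\le T_2\Big\},$$
$$\mathcal S_m=\Big\{\sum_{j=1}^m c_jx^{d_j}: c_j\in\mathbb R,\ d_j\in\{0,1,2,\dots\}\Big\}.$$
The hypothesis spaces of Lei et al. (2014) are the subsets of $\mathcal F_n(T_2)$, $T_2<\infty$, on which $\sum|c_j|\le M$.

Let $\|\cdot\|_p$ be the norm of $L^p(dx/(b-a))$. For $0<\varepsilon<1$, let $m_p(n,T_2,\varepsilon)$ be the least $m$ such that every $g\in\mathcal F_n(T_2)$ admits a $P\in\mathcal S_m$ with
$$\|g-P\|_p\le\varepsilon\|g\|_p .$$
The exponents of $P$ may depend on $g$ and may be arbitrarily large. Put
$$E=\log\frac1\varepsilon,\qquad \lambda=\min\Big\{\log\max\Big(1,\frac{T_2}{E}\Big),\ \pi\sqrt{3n}\Big\},\qquad \Psi=\frac{2\lambda}{9\pi^2}\cdot\frac{9\pi^2n+\lambda^2}{\pi^2n+\lambda^2}.$$
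Unless stated otherwise, constants depend only on $a$, $b$ and $T_1$.

**Theorem 1.** *For all $n\ge1$, $0<\varepsilon\le1/2$, $T_1<T_2\le\infty$ and $1\le p\le\infty$,*
$$\big|m_p(n,T_2,\varepsilon)-\Psi E\big|\le C\,(n+E\log 2n).\tag{2.1}$$
*If $T_2\ge Ee^{\pi\sqrt{3n}}$, then $\Psi=2\sqrt n/(\pi\sqrt3)$. Moreover,*
$$c\,(n+\sqrt n\,E)\le m_\infty(n,\infty,\varepsilon)\le C\,(n+\sqrt n\,E).\tag{2.2}$$

Since $2\lambda/(3\pi^2)\le\Psi\le2\lambda/\pi^2$, formula (2.1) is an asymptotic equality whenever $\lambda/\log 2n\to\infty$ and $\lambda E/n\to\infty$. For $\lambda=o(\sqrt n)$ the factor $\Psi$ is asymptotic to the Zolotarev value $2\lambda/\pi^2$. It stops growing at $\lambda=\pi\sqrt{3n}$.

At fixed accuracy the term of order $n$ dominates. The next theorem identifies it for a fixed range of exponents.

**Theorem 2.** *Fix $T_2<\infty$, and let*
$$\kappa=\sqrt{\frac{b/a-1}{\log(b/a)}}.$$
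*For every $\delta\in(0,\kappa)$ and $\varepsilon\in(0,1)$ there is a $c>0$, depending also on $T_2,\delta,\varepsilon$, such that the following hold for all large $n$.*

*(i) Every $g\in\mathcal F_n(T_2)$ is within $e^{-cn}\|g\|_\infty$, uniformly on $[a,b]$, of a polynomial of degree at most $(\kappa+\delta)n$.*

*(ii) There are $g\in\mathcal F_n(T_2)$ with $\|g\|_\infty\le1$ and a probability measure $\rho_X$ on $[a,b]$ such that every $P\in\mathcal S_m$ with $m\le(\kappa-\delta)n$ satisfies $\|g-P\|_\infty>\varepsilon$ and $\|g-P\|_{L^2(\rho_X)}\ge c$.*

*In particular, $m_\infty(n,T_2,\varepsilon)/n\to\kappa$.*

For example, $\kappa\approx1.98$ when $b/a=10$.

## 3. Exponential sums on the half-line

Set $u=\log(b/x)\in[0,L]$, where $L=\log(b/a)$. A fractional polynomial becomes an exponential sum $\sum c_je^{-t_ju}$, and we still call the $t_j$ its exponents. We use throughout the kernel
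$$G(v)=\log\coth\frac{|v|}{2},\qquad \gamma=\int_{\mathbb R}G(v)\,dv=\frac{\pi^2}{2}.$$
It is convex and decreasing on $(0,\infty)$, satisfies $G(v)\ge\log(2/|v|)$, and is $O(e^{-|v|})$ at infinity.

The first lemma passes from $[0,L]$ to the half-line while losing only a constant in norm. Its first step is in the spirit of Turán's method. See Erdélyi (2016) for a related weighted inequality.

**Lemma 3.** *There are positive integers $K>|T_1|$ and $K'$ with the following property. Let $g$ be an exponential sum with at most $N$ terms and exponents at least $-|T_1|$. Then there are $T\in[KN,(K+1)N]$ and polynomials $q_0,q$ in $e^{-u}$ of degree at most $K'N$, with $q$ having no constant term, such that the part $g_>$ of $g$ with exponents above $T$ satisfies:*

*(a) $|(g-g_>)(z)|\le e^{K'N}\|g\|_1$ for complex $z$ with $|z|\le L+1$;*

*(b) $\|g-g_>-q_0\|_\infty\le e^{-N}\|g\|_1$;*

*(c) $h=g_>+q$ satisfies $\|h\|_{L^p(0,\infty)}\le C\|g\|_p$ for $1\le p\le\infty$.*

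**Proof.** Normalize $\|g\|_1=1$ and put $\eta=L/(8N)$. Let
$$H_s(u)=\sum_j\frac{c_je^{(s-t_j)u}}{s-t_j},\qquad \Phi(s)=H_s(0),\qquad w_j=e^{(s-t_j)\eta}.$$
If $\prod_j(z-w_j)=\sum_k a_kz^k$, then $\sum_ka_kH_s(k\eta)=0$. Hence
$$\Phi(s)\prod_j(1-w_j)=-\sum_ka_k\big(H_s(k\eta)-H_s(0)\big).$$
Since $H_s'(u)=e^{su}g(u)$ and $k\eta\le L/8$, we obtain
$$|\Phi(s)|\le C\max\big(1,e^{L\operatorname{Re}s/8}\big)\prod_j\frac{1+|w_j|}{|1-w_j|}.\tag{3.1}$$

On the lines $\operatorname{Im}s=\pm\pi/\eta$ the product equals one. On $\operatorname{Re}s=\sigma$ its logarithm is at most $\sum_jG(\eta(\sigma-t_j))$. For $\sigma=-|T_1|-N$ this sum is at most $NG(L/8)$. Its average over $\sigma\in[KN,(K+1)N]$ is at most $8\gamma N/L$, and we choose $T$ in that interval where this bound holds.

Integrate $\Phi(s)e^{-su}$ around the half-strip $\operatorname{Re}s>T$, $|\operatorname{Im}s|<\pi/\eta$. The residues sum to $g_>(u)$. For $u\ge L/4$, inequality (3.1) gives
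$$|g_>(u)|\le CNe^{8\gamma N/L-KNu/2}\le e^{-u},\tag{3.2}$$
once $K$ is fixed sufficiently large. Integrating $\Phi(s)e^{-sz}$ around the rectangle of the same height with $-|T_1|-N<\operatorname{Re}s<T$ gives (a).

By (a), $g-g_>$ is an analytic function of $y=e^{-u}$, bounded by $e^{CN}$, in a fixed complex neighborhood of $[e^{-L},1]$. Bernstein's theorem supplies $q_0$ of degree $O(N)$ satisfying (b). Chebyshev's bound on the growth of polynomials then gives $|q_0|\le e^{C_1N}$ for $0\le y\le1$.

Let $\chi(y)$ be the multiple of $\int_0^y(1-(w-e^{-L/2})^2)^{C_2N}dw$ with $\chi(1)=1$. For a large integer $C_2$, we have $0\le\chi\le1$ on $[0,1]$ and
$$1-\chi(y)\le e^{-C_1N}\ \text{ on }[e^{-L/4},1],\qquad \chi(y)\le ye^{-C_1N}\ \text{ on }[0,e^{-L}].$$
Take $q=\chi q_0$. By (b) and (3.2), $|h-g|\le2$ on $[0,L/4]$, $|h|\le|g|+3$ on $[L/4,L]$, and $|h|\le2e^{-u}$ on $[L,\infty)$. This proves (c). Finally, take $K'$ large enough for (a) and both degrees. ∎

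Let $\mathcal A$ be the algebra of Laplace transforms $U(s)=\int e^{-sv}d\sigma(v)$ of finite complex measures on $[0,\infty)$. The total variation of $\sigma$ defines a submultiplicative norm $\|U\|$. Write
$$U[h](u)=\int h(u+v)\,d\sigma(v).$$
This operator multiplies $e^{-tu}$ by $U(t)$ and has norm at most $\|U\|$ on $L^p(0,\infty)$. For a finite set $D\subset(0,\infty)$, put
$$b_d(s)=\frac{s-d}{s+d},\qquad B_D=\prod_{d\in D}b_d,\qquad V_D=\operatorname{span}\{e^{-du}:d\in D\}.$$

Part (a) of the next lemma is known in systems theory (Glover, Curtain, & Partington, 1988). Parts (b) and (c) are forms of the Müntz projection (Borwein & Erdélyi, 1995) and of Hermite's interpolation formula.

**Lemma 4.** *(a) $\|B_D\|\le2|D|+1$.*

*(b) If $h$ is an exponential sum with positive exponents, its distance from $V_D$ in $L^p(0,\infty)$ is at most $(2|D|+1)\|B_D[h]\|_{L^p(0,\infty)}$.*

*(c) Let $Z\subset(0,\infty)$ be finite, and let $\Omega\supset Z$ be a finite union of open discs whose closures lie in $\operatorname{Re}w>0$. There is a $U\in\mathcal A$ with $U=B_D$ on $Z$ and*
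$$\|U\|\le|Z|^2\int_{\partial\Omega}\Big|\frac{B_D(w)}{B_Z(w)}\Big|\frac{|dw|}{\operatorname{Re}w}.$$

**Proof.** Telescoping gives
$$\frac{B_D(s)-B_D(w)}{s-w}=\sum_j\Big(\frac{\sqrt{2d_j}}{s+d_j}\prod_{i<j}b_{d_i}(s)\Big)\Big(\frac{\sqrt{2d_j}}{w+d_j}\prod_{i>j}b_{d_i}(w)\Big).\tag{3.3}$$

(a) The function $B_D-1$ is the Laplace transform of some $k\in V_D$. The left side of (3.3) is the double Laplace transform of $-k(u+v)$. By Plancherel's theorem, each bracket on the right is the transform of a unit vector of $L^2(0,\infty)$. Setting $v=u$ and applying the Cauchy–Schwarz inequality gives $\int_0^\infty|k(2u)|\,du\le|D|$.

(b) Let $\beta$ be the measure representing $B_D$. For $h=e^{-tu}$, the function $h-\beta*B_D[h]$ has Laplace transform $(1-B_D(s)B_D(t))/(s+t)$. If $t\notin D$, the pole at $-t$ cancels, because $B_D(-t)B_D(t)=1$. If $t\in D$, the transform is $1/(s+t)$. In both cases the function lies in $V_D$. Linearity and (a) give the claim.

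(c) Take
$$U(s)=\frac1{2\pi i}\int_{\partial\Omega}\frac{B_D(w)}{B_Z(w)}\,\frac{B_Z(w)-B_Z(s)}{w-s}\,dw.$$
Cauchy's formula gives $U=B_D$ on $Z$. We have $\|2t/(s+t)\|=2$ for $t>0$. By (3.3) and (a), the last quotient, as a function of $s$, therefore has norm at most $\sum_{j\le|Z|}2(2j-1)/\operatorname{Re}w=2|Z|^2/\operatorname{Re}w$. ∎

## 4. The upper bound

### 4.1. An allocation problem

Suppose $\lambda>0$. Define $V$ by
$$\int_0^\lambda\big(\sqrt{Vv}-v\big)\,dv=\gamma n.\tag{4.1}$$
Then $V\ge\lambda$, with equality when $\lambda=\pi\sqrt{3n}$. Let $\psi(v)$ equal $1$ for $v<0$, $1-\sqrt{v/V}$ for $0\le v\le\lambda$, and $0$ for $v>\lambda$. This function is nonincreasing, and direct integration gives
$$\Psi=\frac1\gamma\int_0^\lambda\psi=\frac1\gamma\int_0^\lambda\psi^2+\frac nV,\qquad \Psi\le\frac\lambda\gamma\le2\sqrt n.\tag{4.2}$$

The next lemma decides how many integers to place next to each exponent. Its proof is an energy bound of linear programming type (cf. Yudin, 1993).

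**Lemma 5.** *Let $(v_j)$ be a nonempty family of at most $n$ points of $[0,\lambda]$, or of $[0,\infty)$ if $\lambda=\pi\sqrt{3n}$. Put*
$$A_{ij}=G\big(|v_i-v_j|+1/n\big)+v_j\delta_{ij}.$$
*There are $\mu_i\ge0$ with $\sum_iA_{ij}\mu_i\ge1$ for every $j$ and $\sum_i\mu_i\le\Psi+C\log2n$.*

**Proof.** The kernel $G_n(v)=G(|v|+1/n)$ is even and continuous. It is convex on $(0,\infty)$ and decreases to zero there. By Pólya's criterion it is positive definite. Let $\sigma=\log2n$ and $\gamma'=\int_{-\sigma}^{\sigma}G_n$. Then $\gamma'\ge c$ and $\gamma'=\gamma-O(\sigma/n)$.

For $\alpha>0$, put
$$\varphi(v)=\frac{\alpha}{\gamma'}\,\psi(v-\sigma)\,\mathbf 1_{\{v\ge-\sigma\}}.$$
Monotonicity of $\psi$ gives $(G_n*\varphi)(v)\ge\alpha\psi(v)$ for $v\ge0$.

Let $\nu$ be a probability vector. Apply positive definiteness to $\sum_j\nu_j\delta_{v_j}-\varphi\,dv$, and use $\int\varphi\,(G_n*\varphi)\le\gamma\int\varphi^2$. This yields
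$$\sum_{i,j}\nu_i\nu_jG_n(v_i-v_j)\ge2\alpha\sum_j\nu_j\psi(v_j)-\frac{\alpha^2\gamma}{\gamma'^2}\Big(2\sigma+\int_0^\lambda\psi^2\Big).$$
We also have $v_j\nu_j^2\ge2\alpha\nu_j\sqrt{v_j/V}-\alpha^2/V$ and $\psi(v_j)+\sqrt{v_j/V}\ge1$. Adding these inequalities gives
$$\nu^{\mathsf T}A\nu\ge2\alpha-\alpha^2Q,\qquad Q=\frac{\gamma}{\gamma'^2}\Big(2\sigma+\int_0^\lambda\psi^2\Big)+\frac nV .$$
By (4.2), $Q\le\Psi+C\log2n$.

Taking $\alpha=1/Q$ shows that $\max_i(A\nu)_i\ge1/Q$ for every $\nu$. By the minimax theorem, some probability vector $\nu^*$ satisfies $(A\nu^*)_j\ge1/Q$ for all $j$. Take $\mu=Q\nu^*$. ∎

### 4.2. Proof of the upper bounds in Theorem 1

Let $g\in\mathcal F_n(T_2)$ with $\|g\|_p=1$. Put
$$E'=\lceil E+A_1\log(n+E+2)\rceil,\qquad N=A_0(n+E'),$$
where the integer $A_0$ and then the constant $A_1$ are chosen below. Apply Lemma 3 to obtain $h=g_>+q$.

We construct a set $D$ of positive integers, beginning with $D_0=\{1,\dots,K'N\}$. Let
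$$\Delta=C_3nN,\qquad r=n\Delta,\qquad t_*=6nr,$$
where $C_3$ is a large integer constant. Call an exponent of $g_>$ *moderate* if it is below $t_*$, and *large* otherwise.

*Moderate exponents.* Group these according to the intervals $[\tau,2\tau)$, $\tau=2^iN$, $i\ge0$. There are at most $\min(n,C\log2n)$ nonempty groups. To such a group $Z$ assign a set $D_Z$ of $A_0(|Z|+E')\le N$ integers from $(K'\tau,2K'\tau]$. These sets are disjoint from each other and from $D_0$.

On the circle $|w-3\tau/2|=\tau$ we have $|b_t(w)|\ge1/9$ for $t\in Z$. We also have $|b_d(w)|\le\theta<1$ for $d\in D_Z$, where $\theta$ depends only on $K'$. Choose $A_0$ with $\theta^{A_0}\le1/9$. Lemma 4(c) gives $U_Z$ with
$$U_Z=B_{D_Z}\ \text{on }Z,\qquad \|U_Z\|\le C|Z|^3e^{-E'}.\tag{4.3}$$

*Large exponents.* These form one further group $Z$, if there are any. Since $t_*>E$, the points $v_j=\log(t_j/t_*)$ satisfy the hypothesis of Lemma 5. For each $t_i\in Z$ choose $1+\lceil\mu_iE'\rceil$ unused integers in $(t_i,t_i+\Delta]$, and let $D_Z$ collect them all. The choice is possible because the entire construction uses at most
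$$K'N+nN+2n+E'(\Psi+C\log2n)\le\Delta$$
integers when $C_3$ is large.

Let $\Omega$ be the union of the discs $|w-t_i|<r$, $t_i\in Z$. Take $w\in\partial\Omega$, say with $|w-t_j|=r$. Every $t_i\in Z$ is at distance at least $r$ from $w$. Thus the first integer $d_i$ attached to $t_i$ satisfies
$$|b_{d_i}(w)/b_{t_i}(w)|\le1+\Delta/r=1+1/n.$$

For the other integers we use the identity $-\log|b_d(w)|=G(\varrho(w,d))$, where $\varrho$ is the distance of the hyperbolic metric $|dw|/\operatorname{Re}w$. If $d$ is attached to $t_i$, then
$$\varrho(w,d)\le|v_i-v_j|+\frac{2r}{t_j}+\frac r{t_i}.$$
The right side is at most $|v_i-v_j|+1/n$. For $i=j$ it is at most $e^{-v_j}/(2n)$, and
$$G\big(e^{-v_j}/(2n)\big)\ge\log4n+v_j\ge A_{jj}.$$
In all cases, therefore, $|b_d(w)|\le e^{-A_{ij}}$. By Lemma 5, $|B_{D_Z}/B_Z|\le e^{1-E'}$ on $\partial\Omega$. Lemma 4(c) gives (4.3) for this group too.

*Combining the groups.* Let $D$ be the union of $D_0$ and all the $D_Z$. The function
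$$F=B_{D_0}\prod_Z(B_{D_Z}-U_Z)$$
vanishes at every exponent of $h$, so $B_D[h]=(B_D-F)[h]$. On expanding the product, each term of $B_D-F$ is, up to sign, a nonempty product of the $U_Z$ times a Blaschke product over a subset of $D$. By Lemma 4(a),
$$\|B_D-F\|\le(2|D|+1)\Big(\prod_Z(1+\|U_Z\|)-1\Big)\le C\Delta n^3e^{-E'}$$
for large $A_1$. By Lemmas 4(b) and 3(c), some $P_1\in V_D$ is within $C\Delta^2n^3e^{-E'}$ of $h$ in $L^p(0,\infty)$.

The polynomial $P=P_1-q+q_0$ has exponents in $D\cup\{0\}$. By Lemma 3(b),
$$\|g-P\|_p\le Cn^5(n+E')^2e^{-E'}\le\varepsilon$$
for large $A_1$. Its number of terms is at most
$$\Psi E'+C(n+E'\log2n)\le\Psi E+C'(n+E\log2n),$$
where we used $\sqrt n\log(n+E+2)\le C(n+E)$. This proves the upper bounds in (2.1) and (2.2). ∎

## 5. The lower bound

We first show that a good approximation forces a Blaschke product to be small at every exponent of the target.

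**Lemma 6.** *Let $g$ be the average of at most $m$ functions $e^{-t_iu}$, with distinct $t_i\in\mathbb Z+\frac12$ exceeding $2(K+1)m$. Let $P\in\mathcal S_m$ and fix $j$. Let $D$ consist of $1,\dots,2K'm$, the positive exponents of $P$, and the $t_i$ with $i\ne j$. Then*
$$|B_D(t_j)|\le Cm^2t_j\|g-P\|_1 .$$

**Proof.** Apply Lemma 3 to $g-P$ with $N=2m$. The exponents of the resulting $h$ lie in $D\cup\{t_j\}$, and the coefficient of $e^{-t_ju}$ is at least $1/m$. Hence
$$\frac{|B_D(t_j)|}{mt_j}\le\|B_D[h]\|_{L^1(0,\infty)}\le(2|D|+1)\|h\|_{L^1(0,\infty)}\le Cm\|g-P\|_1.\qquad∎$$

**Proposition 7.** *There is a constant $C_0$ with the following property. Let $0<\varepsilon\le1/2$, and suppose that*
$$m=\lfloor\Psi E-C_0(n+E\log2n)\rfloor\ge n.$$
*Then some average $g$ of at most $n$ functions $(x/b)^{t_j}$, with $t_j\in[T_1,T_2]$, satisfies $\|g-P\|_1>\varepsilon$ for all $P\in\mathcal S_m$.*

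When $b\ge1$, this $g$ also obeys the coefficient constraint of Lei et al. (2014) with $M=1$.

**Proof.** We choose large constants $\Gamma$, $A_2$ and $C_0$, in this order. Note that $m\le2\sqrt nE$ by (4.2).

*The example.* Put $k_*=\lceil A_2\log2n\rceil$. For each integer $k$ with $k_*\le k\le\lfloor\lambda\rfloor-1$, take the points
$$k+\frac{i-1/2}{n_k}\quad(1\le i\le n_k),\qquad n_k=\Big\lfloor\frac{\sqrt{Vk}-k}{\gamma}\Big\rfloor,$$
and give each of them the weight $\omega_k=1/\sqrt{Vk}$. List all the points as $v_j$, with weights $\nu_j$.

The integrand in (4.1) is concave and nonnegative, so the trapezoidal rule gives $\sum_kn_k\le n$. Also,
$$\psi(k)/\gamma-\omega_k\le n_k\omega_k\le\psi(k)/\gamma,\qquad\sum_k\omega_k\le2.$$
The total weight $S=\sum_j\nu_j$ therefore satisfies
$$\Psi-(k_*+1)/\gamma-2\le S\le2\sqrt n.\tag{5.1}$$
The hypothesis implies $\Psi\ge C_0\log2n$, so $S>0$ for large $C_0$.

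Define
$$\tau_j=\Gamma mn\,e^{v_j-k_*},\qquad t_j=\lfloor\tau_j\rfloor+\tfrac12,$$
and let $g$ be the unweighted average of the $e^{-t_ju}$. The $v_j$ are $1/n$-separated. For large $\Gamma$, the $t_j$ are thus distinct and exceed $T_1$, $2(K+1)m$ and $4K'm$. Since $e^\lambda\le T_2/E$, we also have $t_j\le4\Gamma n^{3/2}e^{-k_*}T_2\le T_2$ for large $A_2$.

*The effect of one competing exponent.* For $d>0$ put
$$J_j(d)=\log\frac{\tau_j+d}{\max(|\tau_j-d|,\,m/n)}\ge0.$$
We claim that
$$\sum_j\nu_jJ_j(d)\le1\qquad\text{for every }d>0.\tag{5.2}$$
Write $d=\Gamma mn\,e^{v-k_*}$, and let $k_0$ be the admissible index nearest to $\lfloor v\rfloor$.

At most one $v_j$ is at distance less than $1/(2n)$ from $v$. Such a point lies in the same unit interval as $v$, so it has weight $\omega_{k_0}$. For this point,
$$J_j(d)\le\log(1+2n\tau_j/m)\le k_0-k_*+\log(9\Gamma n^2),$$
and the right side is nonnegative whether or not the point exists.

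For every other point, $J_j(d)\le\bar G(v-v_j)$, where
$$\bar G(w)=G\big(\max(|w|,1/(2n))\big)\le Ce^{-|w|}\log2n .$$
Let $I_k=\int_k^{k+1}G(v-w)\,dw$. Then $\sum_kI_k\le\gamma$ and $I_k\le Ce^{-|k-k_0|}$. The sum of $\bar G(v-v_j)$ over the points in $[k,k+1]$ is at most $n_kI_k$ plus the variation of $\bar G(v-\cdot)$ on that interval. As $\bar G$ is unimodal, this variation is at most $Ce^{-|k-k_0|}\log2n$. Moreover,
$$\psi(k)\le\psi(k_0)+|k-k_0|\,\omega_{k_0},\qquad\omega_k\le(1+|k-k_0|)\,\omega_{k_0}.$$
Summing over $k$ and adding the exceptional point gives
$$\sum_j\nu_jJ_j(d)\le\psi(k_0)+\omega_{k_0}\big(k_0-k_*+C\log2n\big),$$
where $C$ depends on $\Gamma$ but not on $A_2$. Since $\psi(k_0)+k_0\omega_{k_0}=1$, taking $A_2\ge C$ proves (5.2).

*An exponent that cannot be cancelled.* Let $P\in\mathcal S_m$. Let $Z$ consist of all the $t_i$ and the exponents of $P$ above $2K'm$. By (5.2), some $j$ satisfies
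$$\sum_{d\in Z}J_j(d)\le(m+n)/S.$$
For $d\in Z\setminus\{t_j\}$, the bound $|t_j-\tau_j|\le1/2$ gives
$$-\log|b_d(t_j)|\le J_j(d)+\frac1m+\log\Big(1+\frac{m/n}{|t_j-d|}\Big).$$
The distances $|t_j-d|$ are positive multiples of $1/2$, and each occurs at most twice. The last two terms therefore sum to at most
$$2+2\int_0^{2m}\log\Big(1+\frac{2m}{nw}\Big)dw\le C\frac mn\log2n.$$
Each integer $d\le2K'm$ has $-\log|b_d(t_j)|\le4d/t_j$, so these integers contribute $O(m/n)$ in total. Finally, $\log(m^2t_j)\le C(\sqrt n+m/n)$. Lemma 6 now gives
$$\log\frac1{\|g-P\|_1}\le\frac{m+n}{S}+C\Big(\sqrt n+\frac mn\log2n\Big).$$
Multiply by $S$, and use (5.1) and $m\le2\sqrt nE$. For large $C_0$,
$$S\log\frac1{\|g-P\|_1}\le m+C(n+E\log2n)<SE.\qquad∎$$

**Proof of the lower bounds in Theorem 1.** The function of Proposition 7 has $\|g\|_p\le1$, and $\|g-P\|_p\ge\|g-P\|_1$. This gives the lower bound in (2.1). If the hypothesis of the proposition fails, that bound is trivial with a larger constant.

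For (2.2), any $n$ distinct powers form a Chebyshev system. Some combination of uniform norm one therefore takes the values $\pm1$ alternately at $n$ points. An approximant with error below one is nonzero and has $n-1$ positive zeros. By Descartes' rule of signs it has at least $n$ terms. Thus $m_\infty\ge n$, which together with (2.1) proves (2.2) for all $n$ above a constant.

For the remaining $n$, apply Lemma 6 with the single exponent $t=2(K+1)m+\frac12$. Here $|D|\le Cm$ and
$$-\log|B_D(t)|\le2\sum_{i\le|D|}\log(1+4t/i)\le Cm.$$
The error is therefore at least $e^{-C'm}$, and $m_\infty\ge cE$. ∎

## 6. A fixed range of exponents

Constants in this section may also depend on $T_2$, $\delta$ and $\varepsilon$. Parametrize $[a,b]$ in two ways:
$$x=a+(b-a)\sin^2\frac\vartheta2,\qquad\log\frac xa=L\sin^2\frac\Theta2.$$
The ratios $\sin(\Theta/2)/\sin(\vartheta/2)$ and $\cos(\Theta/2)/\cos(\vartheta/2)$ are positive analytic functions of $x\in[a,b]$. Hence $\Theta(\vartheta)-\vartheta$ extends to a periodic analytic function near the real axis. Differentiation gives
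$$\Theta'(\vartheta)^2=\frac{1-a/x}{\log(x/a)}\cdot\frac{b/x-1}{\log(b/x)}.$$
Both factors decrease in $x$, so $\max|\Theta'|=\kappa$, attained at $x=a$.

**Proof of Theorem 2(i).** Let $g=\sum c_je^{-t_ju}$ have uniform norm one, and put $T_0=\max(|T_1|,|T_2|)$. Apply Lemma 3 with $N=n$. For large $n$ we have $g_>=0$. By part (a) and Cauchy's estimates, the moments $M_k=\sum c_jt_j^k$ satisfy $|M_k|\le e^{Cn}n!$ for $k<n$.

By Newton's formula, the polynomial interpolating $t^k$ at the $t_j$ has coefficients whose absolute values sum to at most
$$\sum_i\binom kiT_0^{k-i}(1+T_0)^i\le(1+2T_0)^k.$$
Consequently $|M_k|\le(1+2T_0)^ke^{Cn}n!$ for all $k$.

Fix $\delta'>0$ and let $n'=\lceil(1+\delta')n\rceil$. Since $n!/k!\le n^{n-k}$ for $k\ge n$, the Taylor polynomial $Q$ of $g$ of degree $n'$ in $u$ satisfies $\|g-Q\|_\infty\le e^{-n}$ for large $n$.

Now $Q$ is a cosine polynomial of degree $n'$ in $\Theta$, bounded by $2$. Choose $\eta>0$ such that $|\operatorname{Im}\Theta|\le(\kappa+\delta')\eta$ whenever $|\operatorname{Im}\vartheta|\le\eta$. On this strip $|Q|\le2e^{n'(\kappa+\delta')\eta}$. Its $k$th cosine coefficient in $\vartheta$ thus has modulus at most $4e^{(n'(\kappa+\delta')-k)\eta}$. Truncation at $k\le(\kappa+\delta)n$ gives a polynomial in $x$ of the required degree. The error is exponentially small if $(1+\delta')(\kappa+\delta')<\kappa+\delta$. ∎

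For the converse we compare arbitrary integer exponents with consecutive ones. The comparison is of the same kind as that of Smith (1978).

**Lemma 8.** *Let $0<z_0<\dots<z_m$, $W(x)=\prod_i(x-z_i)$ and $P\in\mathcal S_m$. There are weights $w_i$ with $w_0=1$ such that*
$$\sum_i(-1)^iw_iP(z_i)=0,\qquad0<w_i\le|W'(z_0)/W'(z_i)|.$$

**Proof.** Write $P$ with exactly $m$ distinct exponents, allowing zero coefficients. Expanding a determinant with linearly dependent columns gives the identity, with $w_i$ proportional to the generalized Vandermonde determinant on the nodes other than $z_i$.

That determinant is the ordinary Vandermonde determinant, which is proportional to $1/|W'(z_i)|$, times a Schur polynomial in the same nodes. Schur polynomials have nonnegative coefficients. The second factor is therefore largest when the omitted node is $z_0$. ∎

**Proof of Theorem 2(ii).** We may take $m=\lfloor(\kappa-\delta)n\rfloor$. Put $\sigma=(1-\varepsilon)/2$. Fix $s$ and a polynomial $q$ of degree less than $s$ with $1-\sigma/2<x^{T_1}q(\log x)<1$ on $[a,b]$.

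The function $x^{T_1}q(\log x)\cos((n-s)\Theta)$ is $x^{T_1}$ times a polynomial in $\log x$ of degree less than $n$. Replace $\log x$ in this polynomial by $(x^\eta-1)/\eta$, with $\eta>0$ small. This gives $g\in\mathcal F_n(T_2)$ with $\|g\|_\infty\le1$ and
$$(-1)^jg(x_j)\ge1-\sigma,\qquad x_j=a\exp\Big(L\sin^2\frac{j\pi}{2(n-s)}\Big).$$

Let $y_i=a+(b-a)\sin^2\frac{i\pi}{2(m-1)}$ for $0\le i\le m-1$. For each fixed $j\ge1$, the ratio $(x_j-a)/(y_j-a)$ tends to $(1-\delta/\kappa)^2$. Fix $\theta$ strictly between this limit and one. Then fix $k\ge1+2/\sigma$ with $\pi^2k^2\theta^k\le2(1-\theta)$. For large $n$ we have $x_j-a\le\theta(y_j-a)$ for $1\le j\le k$.

Apply Lemma 8 to the $m+1$ nodes $x_0<\dots<x_k<y_k<\dots<y_{m-1}$. With $W_0(x)=\prod_i(x-y_i)$, their node polynomial is
$$W(x)=W_0(x)\,(x-x_k)\prod_{0<j<k}\frac{x-x_j}{x-y_j}.$$
The $y_i$ are Chebyshev extreme points, so $|W_0'|$ takes a common value $A$ at the interior ones and the value $2A$ at the endpoints. It follows that
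$$|W'(a)|\le2A\theta^k(y_k-a),\qquad|W'(y_i)|\ge A(1-\theta)(y_i-a)\quad(i\ge k).$$
Since $(y_k-a)/(y_i-a)\le\pi^2k^2/(4i^2)$, the weight of $y_i$ is at most $i^{-2}$.

Suppose that $|g-P|\le\varepsilon$ at $x_0,\dots,x_k$. Then $(-1)^jP(x_j)\ge\sigma$ at these points, and Lemma 8 gives $\sum_{i\ge k}i^{-2}|P(y_i)|\ge\sigma$. As $\sum_{i\ge k}i^{-2}<\sigma/2$, we obtain
$$\sum_{i\ge k}i^{-2}|(g-P)(y_i)|\ge\sigma/2,$$
and hence $|g-P|>1$ at some $y_i$. Thus $\|g-P\|_\infty>\varepsilon$ in every case.

Finally, let $\rho_X$ give mass $i^{-2}$ to $y_i$ for $k\le i\le m-1$, and divide the remaining mass equally among $x_0,\dots,x_k$. The same two cases give
$$\|g-P\|_{L^2(\rho_X)}\ge\|g-P\|_{L^1(\rho_X)}\ge\min\Big\{\frac\sigma2,\frac{3\varepsilon}{4(k+1)}\Big\}.\qquad∎$$

## 7. Structural risk

Let $\rho$ be a distribution on $[a,b]\times[-R,R]$, where $R\ge1$. Write $f_\rho$ for its regression function and $\|\cdot\|_\rho$ for the $L^2$ norm of its input marginal. Constants may now depend on $R$. For a sample of size $l\ge4$, the best balances between approximation error and a Schwarz-type penalty are
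$$I_l^{\mathcal F}(\rho)=\inf_{n\ge1}\ \inf_{g\in\mathcal F_n(\infty),\ \|g\|_\infty\le R}\Big\{\|g-f_\rho\|_\rho^2+\frac{n\log l}{l}\Big\},$$
$$I_l^{\mathcal S}(\rho)=\inf_{m\ge1}\ \inf_{P\in\mathcal S_m,\ \|P\|_\infty\le2R}\Big\{\|P-f_\rho\|_\rho^2+\frac{m\log l}{l}\Big\}.$$

Let $\hat f$ minimize the empirical squared risk plus $C_Rm\log l/l$ over $m\le l$ and $P\in\mathcal S_m$ with $\|P\|_\infty\le2R$, where $C_R$ is a sufficiently large constant. As is customary, we assume that the minima are attained.

We use the oracle inequality of Györfi, Kohler, Krzyżak, and Walk (2002, Theorem 12.1). For bounded outputs and uniformly bounded classes, it applies when the penalty of class $m$ is at least a large constant times $(\log\mathcal N_m+m)/l$. Here $\mathcal N_m$ is the uniform empirical $L^1$ covering number at scale $1/l$. The expected excess risk is then at most twice the smallest sum of approximation error and penalty, plus $O(1/l)$.

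The pseudo-dimension of $\mathcal S_m$ is $O(m)$ (Karpinski & Werther, 1993), so $\log\mathcal N_m\le Cm\log l$ (Haussler, 1995). Values $m>l$ may be ignored, up to a constant, by comparison with $P=0$. Hence
$$\mathbb E\|\hat f-f_\rho\|_\rho^2\le CI_l^{\mathcal S}(\rho).\tag{7.1}$$

**Theorem 9.** *(i) For every such $\rho$,*
$$\mathbb E\|\hat f-f_\rho\|_\rho^2\le CI_l^{\mathcal S}(\rho)\le C'\Big(I_l^{\mathcal F}(\rho)+\frac{\log^3l}{l}\Big).$$

*(ii) Suppose $n\to\infty$ and $n=o(\log^2l)$. The distributions with $f_\rho\in\mathcal F_n(\infty)$ and $\|f_\rho\|_\infty\le R$ all have $I_l^{\mathcal F}(\rho)\le n\log l/l$, whereas over these distributions*
$$\sup_\rho I_l^{\mathcal S}(\rho)=\Big(\frac1{\pi\sqrt3}+o(1)\Big)\frac{\sqrt n\,\log^2l}{l}.$$

**Proof.** Let $g\in\mathcal F_n(\infty)$ be bounded by $R$. Apply Theorem 1 with $p=\infty$ and $\varepsilon=l^{-1/2}$. It gives a polynomial $P$ with $\|g-P\|_\infty\le R/\sqrt l$ and at most
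$$\frac{\sqrt n\log l}{\pi\sqrt3}+C(n+\log2n\,\log l)\le C'(n+\log^2l)$$
terms. Together with (7.1), this proves (i) and the upper bound in (ii).

For the lower bound, apply Proposition 7 with $T_2=\infty$ and $\varepsilon^2=\log^4l/l$. Then $m\sim\sqrt n\log l/(\pi\sqrt3)$. Let the input be uniform on $[a,b]$ and let $y=g(x)$, where $g$ is the function of that proposition. Every polynomial either has more than $m$ terms or has squared error above $\log^4l/l$. The latter quantity exceeds $m\log l/l$ for large $l$. ∎

Part (ii) concerns the oracle bound and the size of accurate models. It is not a lower bound on the risk of every learner that outputs a polynomial, since such a learner could fit an FPM first and then convert it by Theorem 1.

## 8. Conclusions

We have measured the approximation power that real exponents add to sparse polynomials. At fixed accuracy they save at most a constant factor in the number of terms. For a fixed bounded range of exponents and the uniform norm, the worst-case factor tends to $\kappa$. At high accuracy and with a wide range of exponents, the worst-case cost of integer exponents has the main term $\frac{2}{\pi\sqrt3}\sqrt n\log(1/\varepsilon)$. In the setting of Section 7, any rate no faster than $\log^3l/l$ that the oracle bound guarantees for FPM is also attained by SPM.

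Several questions remain. Does $m_\infty(n,\infty,\varepsilon)/n$ also tend to $\kappa$ for fixed $\varepsilon$? What is the exact asymptotic behavior when $\log(1/\varepsilon)$ is comparable to $\sqrt n$, so that the two terms of (2.2) compete? It would also be interesting to find the corresponding law in several variables.

## References

Beckermann, B., & Townsend, A. (2017). On the singular values of matrices with displacement structure. *SIAM Journal on Matrix Analysis and Applications*, 38, 1227–1248.

Borwein, P., & Erdélyi, T. (1995). *Polynomials and polynomial inequalities*. Springer.

Cai, D., Chen, X., Shao, X., & Wang, Y. (2026). Improved algorithms for learning Fourier-sparse signals. arXiv:2608.06385.

Chen, X., Kane, D. M., Price, E., & Song, Z. (2016). Fourier-sparse interpolation without a frequency gap. In *Proceedings of FOCS*. arXiv:1609.01361.

DeVore, R. A., & Lorentz, G. G. (1993). *Constructive approximation*. Springer.

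Erdélyi, T. (2016). Inequalities for exponential sums. arXiv:1602.02315.

Glover, K., Curtain, R. F., & Partington, J. R. (1988). Realisation and approximation of linear infinite-dimensional systems with error bounds. *SIAM Journal on Control and Optimization*, 26, 863–898.

Györfi, L., Kohler, M., Krzyżak, A., & Walk, H. (2002). *A distribution-free theory of nonparametric regression*. Springer.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69, 217–232.

Karpinski, M., & Werther, T. (1993). VC dimension and uniform learnability of sparse polynomials and rational functions. *SIAM Journal on Computing*, 22, 1276–1285.

Lei, Y., Ding, L., & Ding, Y. (2014). Generalization ability of fractional polynomial models. *Neural Networks*, 49, 59–73.

Newman, D. J. (1964). Rational approximation to |x|. *Michigan Mathematical Journal*, 11, 11–14.

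Royston, P., & Altman, D. G. (1994). Regression using fractional polynomials of continuous covariates: Parsimonious parametric modelling. *Applied Statistics*, 43, 429–467.

Smith, P. W. (1978). An improvement theorem for Descartes systems. *Proceedings of the American Mathematical Society*, 70, 26–30.

Stahl, H. (1993). Best uniform rational approximation of $x^\alpha$ on [0,1]. *Bulletin of the American Mathematical Society*, 28, 116–122.

Yudin, V. A. (1993). The minimum of potential energy of a system of point charges. *Discrete Mathematics and Applications*, 3, 75–81.
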